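# Minimizing the risk bound of the set covering machine in polynomial time: a critical margin

Claude

*Autonomous unpublished manuscript*

**Abstract** A sample compression bound certifies a conjunction of $k$ features from a number of examples nearly linear in $k$, provided that a conjunction with a small bound can be found. We determine when this guarantee can be reached in polynomial time under arbitrary label noise. For half-spaces with margin $\gamma$ in the unit ball, the answer changes at $\gamma=1/(2\sqrt3)$. Above this value, a polynomial-time algorithm certifies a risk within $\epsilon$ of the best margin error from $k\log k\cdot\mathrm{poly}(1/\epsilon)$ examples, in every dimension. At and below it, every polynomial-time learner needs $k^{3/2-o(1)}$ examples, assuming that random 3-XOR systems are hard to refute. The algorithm rests on a structure theorem. Above the critical margin, each point can be given two addresses, without looking at the labels, so that every conjunction is approximated by reading two bits of a short message. We also prove this for balls of arbitrary radii whose margin intervals have ratio larger than 2, with a lower bound against low-degree predictors at every smaller ratio.

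**Keywords** Set covering machine · Sample compression · Bound minimization · Margin-sparsity trade-off · Agnostic learning

## 1 Introduction

A sample compression bound (Littlestone and Warmuth 1986) can be computed from the training data, so it can serve as the objective of a learning algorithm. Laviolette, Marchand, Shah and Shanian (2010) pursued this idea for the set covering machine (SCM), a conjunction of balls (Marchand and Shawe-Taylor 2002) or of half-spaces (Marchand et al. 2003). They described a classifier by a *compression set* and a *message string*, and derived bounds that reward both sparsity and margin. Exact minimization of these bounds is NP-hard, so they used greedy heuristics. The heuristics have no guarantee of near-optimality when both classes contain errors. This leaves a basic question: *how much margin does a polynomial-time learner need in order to perform as well as the minimizer of the bound?*

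Fix a margin $\gamma$ and consider conjunctions of $k$ half-spaces. With unlimited time, $\tilde O(k)$ examples suffice (Attias and Kontorovich 2024). On separable data, greedy covering achieves this in polynomial time (Gottlieb et al. 2022), and Patel and Vempala (2026) give faster algorithms. With noise, the enumeration of Ben-David and Simon (2000) takes time exponential in $k$. A histogram built on a random projection (see Arriaga and Vempala 2006) is efficient, but uses $k^{O(1/\gamma^2)}$ examples.

We show that efficient learning with $\tilde O(k)$ examples has a sharp threshold. The table gives the exponent of $k$ in the number of examples that polynomial-time learners need. Its lower bounds assume the hardness of refuting random XOR systems. Its upper bounds are unconditional.

| Margin | Exponent of $k$ |
|---|---|
| $\gamma>1/(2\sqrt3)$ | $1$ |
| $1/4<\gamma\le 1/(2\sqrt3)$ | between $3/2$ and $2$ |
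| $5/(12\sqrt3)<\gamma\le1/4$ | $2$ |

The closest earlier work concerns sparse Boolean inputs. Daniely et al. (2013) proved that half-spaces over 3-sparse vectors have a gap between statistical and computational sample complexity. Over 2-sparse vectors, matrix prediction (Hazan et al. 2012) removes the gap. Our hardness proof adapts their reduction. Our main contribution is the converse: their 3-sparse instances are extremal. Every distribution and every conjunction with a larger margin can be reduced to the 2-sparse case, although a point may lie in any number of the half-spaces.

The reduction divides the reconstruction information in a new way. The compression set is chosen without the labels and describes a family of *cells*. The message carries everything that depends on the labels. The construction of cells borrows the energy increment of weak regularity lemmas (Frieze and Kannan 1999) and the passage to dense caps used by Andoni and Razenshteyn (2015). The message comes from a max-norm relaxation (Srebro and Shraibman 2005) and random hyperplanes (Goemans and Williamson 1995). The new ingredients are two exchange inequalities, Lemmas 3 and 5, which limit the number of cells a point must remember.

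### 1.1 Organization

Section 2 gives the setting. Section 3 proves a generic theorem that turns cells into a classifier with a small bound. Section 4 constructs cells for half-spaces, and Sect. 5 proves the matching lower bound. Section 6 treats balls. We discuss the results in Sect. 7 and conclude in Sect. 8.

## 2 The set covering machine with a margin

The training set $S$ consists of $m$ examples $(x_i,y_i)\in\mathcal X\times\{0,1\}$, drawn independently from an arbitrary distribution $D$. The risk $R(h)$ of a classifier is its probability of error. A *feature* has a *core* and a *far side*. We use two kinds.

- **Half-spaces with margin $\gamma\in(0,1]$.** Here $\mathcal X$ is the unit ball of $\mathbb R^n$. The feature $(w,b)$, with $\|w\|\le1$, has core $\{\langle w,x\rangle\ge b\}$ and far side $\{\langle w,x\rangle\le b-2\gamma\}$.
- **Balls with ratio $c\in(1,3]$.** Here $\mathcal X=\mathbb R^n$. The feature $(w,a)$, with $a\ge0$, has core $\{\|x-w\|\le a\}$ and far side $\{\|x-w\|>ca\}$. This is a negative ball with margin interval $[a,ca]$. Its center need not be a training example. A larger ratio can always be reduced to 3.

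A *machine* $F$ is a set of at most $k$ features. We put $F(x)=0$ if $x$ is in some core, and $F(x)=1$ if $x$ is far from every feature. Otherwise $F(x)$ is undefined. An example is a *margin error* unless $F(x)=y$. Let $e_k(S)$ be the smallest number of margin errors of a machine on $S$. Let $\mathrm{opt}_k(D)$ be the infimum of the probability of a margin error.

Constants, including the degrees of polynomials, may depend on $\gamma$ or $c$, and on the integer $r$ used below. They never depend on $k$, $m$ or $n$. Running times count operations on real numbers.

We use the generic bound of Laviolette et al. (2010, Theorem 1) with their uniform priors (10) and (11), relaxed by Hoeffding's inequality.

**Theorem 1** (Laviolette et al. 2010) *Fix a reconstruction function that takes at most $d\le m/2$ examples and a message of $\ell$ bits. With probability at least $1-\delta$, every reconstructed classifier $h$ with $E$ training errors satisfies*
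$$R(h)\le\frac{E+2d}{m}+\sqrt{\frac{(d+1)\ln(m+1)+\ell+\ln(1/\delta)}{m}}.\tag{1}$$

At an arbitrarily small cost in margin, the features can be made data-dependent. The proof is in Appendix A.

**Lemma 1** *Fix $0<\gamma'<\gamma$, or $1<c'<c$. From the training points we can list, in polynomial time, a pool of features with margin $\gamma'$, or ratio $c'$. Each is determined by $O(1)$ training points and $O(1)$ bits. Some machine made of pool features has at most $e_k(S)$ margin errors.*

Thus, for every fixed margin, an exhaustive search finds a machine whose bound is $e_k(S)/m+O(\sqrt{(k\ln m+\ln(1/\delta))/m})$. This search takes time $m^{O(k)}$. We seek the same performance in polynomial time.

## 3 A generic bound minimization theorem

Fix the training points and a pool. Write $I(\cdot)$ for the indicator of a predicate.

**Definition 1** An *$r$-cell system* with $K$ cells and accuracy $\alpha$ assigns to every $x\in\mathcal X$ a set $C(x)\subseteq\{1,\dots,K\}$ of size at most $r$, with the following property. For every machine $F$ made of pool features, there is a set $G$ of cells such that
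$$h_G(x)=I\big(C(x)\cap G=\emptyset\big)$$
agrees with $F$ on all but at most $\alpha m$ of the training points where $F$ is defined.

Finding the best $G$ is still a constraint satisfaction problem. We avoid solving it by letting the message hold a few more bits.

**Theorem 2** *Suppose that we are given such a system, and that some pool machine has $e$ margin errors. For every $\epsilon\in(0,1)$, we can find in expected polynomial time a classifier with at most $e+(\alpha+3\epsilon)m$ training errors. It is determined by the map $C$ and a message of $O((K+1)^{\lceil r/2\rceil}/\epsilon^2)$ bits.*

*Proof* Call a set of at most $\lceil r/2\rceil$ cells an *address*. Split $C(x)$ into two addresses $u(x)$ and $u'(x)$ by a fixed rule. Introduce a unit vector $\xi_u$ for each address and one more unit vector $\xi_*$. Put
$$p(x)=\tfrac14\big(1+\langle\xi_*,\xi_{u(x)}\rangle+\langle\xi_*,\xi_{u'(x)}\rangle+\langle\xi_{u(x)},\xi_{u'(x)}\rangle\big).$$
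Minimizing $\sum_i|p(x_i)-y_i|$ is a semidefinite program in the Gram matrix of these vectors. If we take $\xi_u=\xi_*$ when $u\cap G=\emptyset$, and $\xi_u=-\xi_*$ otherwise, then $p=h_G$. Hence the optimum is at most $e+\alpha m$. We solve the program to within $\epsilon m$.

Draw $T=\lceil6/\epsilon^2\rceil$ independent uniformly random hyperplanes through the origin. For each vector, record the $T$ sides on which it falls. If two vectors make an angle $\phi$, the fraction $\nu$ of bits on which they differ has mean $\phi/\pi$ and variance at most $1/(4T)$. So $\cos(\pi\nu)$ estimates their inner product with expected absolute error at most $\pi/(2\sqrt T)$.

Let $\tilde p$ be $p$ computed from these estimates. Then $\mathbf E|\tilde p(x)-p(x)|\le\epsilon/2$. By Markov's inequality, at most two draws on average give $\sum_i|\tilde p(x_i)-p(x_i)|\le\epsilon m$.

Finally, consider the classifiers $I(\tilde p(x)\ge j/T)$ for $j=1,\dots,T$. The fraction of them that err on $(x,y)$ is at most $|\tilde p(x)-y|+1/T$. The best of them therefore has at most $e+(\alpha+3\epsilon)m$ training errors. The message consists of its index $j$ and the recorded bits. □

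## 4 Cells for half-spaces

Define
$$\gamma_r=\frac{r+1}{3\sqrt3\,r},\qquad\text{so that }\gamma_2=\frac1{2\sqrt3}.$$
Suppose that the pool has margin $\gamma=\gamma_r+\theta$ with $\theta>0$. Fix $\epsilon\in(0,1)$. Training points are counted with multiplicity.

A *cell* is a nonempty closed polyhedron $H\subseteq\mathbb R^n$ contained in the core of a pool feature, called its *parent*. Its *center* $\mu$ is its point of smallest norm. By convexity,
$$\langle x,\mu\rangle\ge\|\mu\|^2\quad\text{for all }x\in H.\tag{2}$$
The cell is *near* the feature $(w,b)$ if $\langle w,\mu\rangle\ge b-2\gamma_r-\theta$.

### 4.1 Extracting one cell

We first build cells whose center represents most of their points.

**Lemma 2** *Let $A$ be a nonempty set of training points in the core of a pool feature $f$, and let $J=\lceil\theta^{-2}\rceil$. In polynomial time we can find a cell $H$, determined by its parent $f$ and at most $J$ further pool features, such that:*

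1. $|A\cap H|\ge\epsilon^J|A|$;
2. *if the cell is near a pool feature, then at most $\epsilon|A\cap H|$ points of $A\cap H$ are far from that feature.*

*Proof* Start with the core of $f$. While a feature $(w,b)$ violates the second condition, intersect $H$ with its far side. This retains more than an $\epsilon$ fraction of $A\cap H$. The new center $\mu'$ satisfies
$$\langle w,\mu'\rangle\le b-2\gamma\le\langle w,\mu\rangle-\theta,$$
so $\|\mu'-\mu\|\ge\theta$. By (2), $\|\mu'\|^2\ge\|\mu\|^2+\theta^2$. The cell always contains a training point, so its center has norm at most 1. There are therefore at most $J$ steps. □

### 4.2 Exchanging cells

For a point $x$ and $r$ cells with centers $\mu_i$, let $u_i=\mu_i-x$ and $\kappa=6/(r+1)$. Define the potential
$$\Phi_x=\kappa\Big\|\sum_iu_i\Big\|^2-(4-\kappa)\sum_i\|u_i\|^2 .$$
For $r=2$, this is simply $4\langle\mu_1-x,\mu_2-x\rangle$. If $x\in\mathcal X$ lies in the cells, then (2) gives
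$$\|u_i\|^2\le-\langle x,u_i\rangle.\tag{3}$$
Hence $\|u_i\|\le1$ and $-4r\le\Phi_x\le6r$.

**Lemma 3** *Let $x\in\mathcal X$ lie in cells $H_0,H_1,\dots,H_r$. Suppose that none of $H_1,\dots,H_r$ is near the parent of $H_0$. Then replacing a suitable one of them by $H_0$ decreases $\Phi_x$ by at least $\theta$.*

*Proof* Let $\bar u$ be the mean of $u_0,\dots,u_r$, and put $N_j=\|2u_j-3\bar u\|^2$. With $U=(r+1)\bar u$, we have
$$N_j=\kappa\|U-u_j\|^2+(4-\kappa)\|u_j\|^2-\kappa\|U\|^2+9\|\bar u\|^2 .$$
Up to a term that does not depend on $j$, this is the potential of the $r$ cells other than $H_j$. So it suffices to find $j$ with $N_j\le N_0-\theta$.

By (3), the mean of $\|u_j\|^2$ is at most $\|\bar u\|$. The mean of the $N_j$ is therefore at most
$$4\|\bar u\|-3\|\bar u\|^2\le\tfrac43 .$$

Now let $\lambda=(r+1)/(3r)=\sqrt3\,\gamma_r$, which lies in $[0,1]$. Then
$$\lambda(2u_0-3\bar u)=\lambda x+(1-\lambda)\mu_0-\frac1r\sum_{i=1}^r\mu_i .$$
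Let $(w,b)$ be the parent of $H_0$. Both $x$ and $\mu_0$ lie in its core, and no other cell is near it. So the inner product of $w$ with the right-hand side exceeds $2\gamma_r+\theta$. It follows that
$$N_0>\frac{(2\gamma_r+\theta)^2}{3\gamma_r^2}\ge\frac43+\theta .$$
Any $j$ with $N_j\le4/3$ has the required property. □

For $r=2$ the constant has a geometric meaning. The points $x,\mu_0,\mu_1,\mu_2$ form a tetrahedron in a ball of diameter 1. Such a tetrahedron always has two opposite edges within distance $1/\sqrt3$.

### 4.3 The cell system

**Theorem 3** *If the pool has margin $\gamma>\gamma_r$, we can construct in polynomial time an $r$-cell system with $K=O(k\epsilon^{-J-1})$ cells and accuracy $O(\epsilon)$. The construction does not use the labels. The map $C$ is determined by a list of $O(K)$ pool features.*

*Proof* Initially $C(x)=\emptyset$ for every $x\in\mathcal X$. Call $x$ *eligible* for a pool feature $f$ if $x$ is in the core of $f$ and no cell of $C(x)$ is near $f$. While some $f$ has at least $\epsilon m/k$ eligible training points, do the following.

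1. Apply Lemma 2 to these points to obtain a cell $H$.
2. Every $x\in\mathcal X\cap H$ that is eligible for $f$ *joins* $H$, which means that $H$ is added to $C(x)$.
3. If $C(x)$ now has $r+1$ cells, keep the $r$ that minimize $\Phi_x$, breaking ties by a fixed rule.

Given the list of cells, $C(x)$ can be computed for any $x$ by repeating steps 2 and 3.

By Lemma 3 and the range of $\Phi_x$, a point joins at most $L=r+10r/\theta$ cells. Let $A_H$ be the set of training points that joined $H$. Then $\sum_H|A_H|\le Lm$. Lemma 2 gives $|A_H|\ge\max(1,\epsilon^{J+1}m/k)$. Hence $K\le L\min(m,k\epsilon^{-J-1})$.

Given a pool machine $F$, let $G$ consist of the cells that are near some feature of $F$. Consider the two kinds of disagreement.

- If $F(x)=0$ and $h_G(x)=1$, then $x$ is still eligible for a feature of $F$. At most $\epsilon m$ training points are of this kind.
- If $F(x)=1$ and $h_G(x)=0$, then $x$ joined a cell $H\in G$ and is far from every feature of $F$. By Lemma 2, each such cell accounts for at most $\epsilon|A_H|$ training points.

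The accuracy is therefore at most $(L+1)\epsilon$. □

**Corollary 1** *Let $\gamma>\gamma_r$. There are constants $B,B'$ and an expected polynomial-time algorithm with the following property. Given $S$, $k$ and $\epsilon\le1/2$, it returns a compression set of at most $k\epsilon^{-B}$ examples and a message of at most $k^{\lceil r/2\rceil}\epsilon^{-B}\ln(2m)$ bits. The reconstructed classifier $h$ makes at most $e_k(S)+\epsilon m$ training errors. If*
$$m\ge\epsilon^{-B'}\big(k^{\lceil r/2\rceil}\ln(2k)+\ln(1/\delta)\big),$$
*then its bound (1) is at most $e_k(S)/m+2\epsilon$. Moreover, $R(h)\le\mathrm{opt}_k(D)+3\epsilon$ with probability at least $1-2\delta$.*

*Proof* Apply Lemma 1 with $\gamma_r<\gamma'<\gamma$. Then apply Theorems 3 and 2 with $\epsilon$ divided by a suitable constant. The compression set holds the points that determine the listed features. Naming each feature within this set takes $O(\ln(2m))$ message bits. For large $B'$, the terms of (1) other than $E/m$ sum to at most $\epsilon$. The last claim follows from Theorem 1 and from Hoeffding's inequality, applied to one machine whose margin error is within $\epsilon/2$ of $\mathrm{opt}_k(D)$. □

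Taking $r=2$ gives nearly linear sample size for every $\gamma>1/(2\sqrt3)$.

## 5 Learning at and below the critical margin

An $r$-XOR equation on variables $\tau_1,\dots,\tau_N\in\{-1,1\}$ has the form $\prod_{j\in Q}\tau_j=z$, where $|Q|=r$. A random system has independent uniform sets $Q$ and signs $z$. For $r\ge3$, we use the following assumption.

**Hypothesis $\mathrm H_r$** For no $\beta>0$ is there a randomized polynomial-time algorithm which, on systems of $\lceil N^{r/2-\beta}\rceil$ equations,

- accepts with probability at least $3/4$ whenever some assignment satisfies three quarters of the equations, and
- accepts a random system with probability $o(1)$.

This is the polynomial-density XOR form of the hypothesis of Feige (2002). Assumptions of this type were used in learning theory by Daniely et al. (2013) and Daniely (2016). The exponent $r/2$ is that of the best known refutation algorithms (Allen et al. 2015) and of the sum-of-squares lower bounds (Kothari et al. 2017).

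**Theorem 4** *Assume $\mathrm H_r$. Consider half-spaces with $\gamma\le1/(2\sqrt r)$, or balls with $c^2<\sqrt r/(\sqrt r-1)$. For no $\beta>0$ is there a polynomial-time learner that, for all $k$, $n$ and $D$, uses $O(k^{r/2-\beta})$ examples and returns with probability at least $3/4$ a polynomial-time computable classifier of risk at most $\mathrm{opt}_k(D)+2^{-r-2}$.*

*Proof* Take a system of $M=\lceil N^{r/2-\beta/2}\rceil$ equations, and let $k=N$. Index the standard basis of $\mathbb R^{2N}$ as $\mathbf e_{j,s}$ with $s=\pm1$. To draw from $D$, choose a uniform equation $(Q,z)$ and uniform signs $(s_j)_{j\in Q}$. Output
$$x=\frac1{\sqrt r}\sum_{j\in Q}\mathbf e_{j,s_j},\qquad y=I\Big(z\prod_{j\in Q}s_j=1\Big).$$
Run the learner and compute the risk of its classifier exactly. Accept if this risk is at most $1/2-2^{-r-2}$.

Given an assignment $\tau$, take the $N$ half-spaces $(\mathbf e_{j,-\tau_j},1/\sqrt r)$. For balls, take the same vectors as centers, with $a^2=2-2/\sqrt r$. By the assumption on $\gamma$ or $c$, each point is either in the core of a given feature or far from it. The machine outputs 1 exactly when $s_j=\tau_j$ for all $j\in Q$. Its error is $1/2-2^{-r}$ on a satisfied equation and $1/2+2^{-r}$ on any other. If $\tau$ satisfies three quarters of the equations, then $\mathrm{opt}_k(D)\le1/2-2^{-r-1}$. So we accept with probability at least $3/4$.

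For a random system, the learner sees only $o(M)$ equations. The signs of the others are uniform and independent of its output. By Hoeffding's inequality, its risk is $1/2-o(1)$ or more with probability $1-o(1)$. This contradicts $\mathrm H_r$. □

The theorem does not restrict the form of the classifier, so it covers every efficient reconstruction function. With $r=3$, it applies exactly when Corollary 1 with $r=2$ does not. Taking $r=4$ in both results completes the table of Sect. 1.

## 6 Cells for balls

We now treat the features studied by Laviolette et al. (2010). Their radii may differ by arbitrary factors, so a new exchange argument is needed. Let the pool have ratio $c\in(2,3]$, and write $c^2=4+2\theta$.

A cell now consists of a parent ball $(w,a)$ and a closed polyhedron $H$ that meets its core. Its *region* is the intersection of $H$ with that core. Its center $\mu$ is the projection of $w$ on $H$, and its *size* is $v=a^2-\|w-\mu\|^2$. By convexity, every $x$ in the region satisfies
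$$\|x-\mu\|^2\le\|x-w\|^2-\|w-\mu\|^2\le v.\tag{4}$$
The cell is *near* the ball $(w',a')$ if $\|w'-\mu\|^2+v\le(4+\theta)a'^2$.

### 6.1 Extracting and exchanging cells

**Lemma 4** *Lemma 2 holds for balls with $J=\lceil144/\theta^2\rceil$, provided that its second condition is restricted to pool balls whose radius is at least half that of the parent.*

*Proof* Let $(w,a)$ be the parent, and start with $H=\mathbb R^n$. If $a=0$, there is no violation. Otherwise, suppose that $(w',a')$ violates the condition. By (4) and nearness, each point $x\in A\cap H$ that is far from it satisfies
$$(4+2\theta)a'^2<\|x-w'\|^2\le(4+\theta)a'^2+2\langle x-\mu,\mu-w'\rangle .$$
Intersect $H$ with $\{x:2\langle x-\mu,\mu-w'\rangle\ge\theta a'^2\}$. This retains all these points.

Since $\|\mu-w'\|\le3a'$, the center moves by at least $\theta a'/6\ge\theta a/12$. So $\|w-\mu\|^2$ grows by at least $\theta^2a^2/144$. It never exceeds $a^2$, so there are at most $J$ steps. □

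Given $x$ and a reference center $\mu_1$, define the potential of a cell by
$$\psi=v+4a^2-2\langle w-\mu,\;w+\mu+\mu_1-3x\rangle .$$

**Lemma 5** *Let $x$ lie in the regions of cells $1,2,3$, which have centers $\mu_i$, sizes $v_i$ and parents $(w_i,a_i)$. Let $x$ also lie in the core of a ball $(w_0,a_0)$ with $a_0^2\ge v_1$. Put $q_{ij}=\|w_j-\mu_i\|^2+v_i-4a_j^2$. Then*
$$q_{12}+q_{13}+q_{20}+q_{30}+2q_{23}\le\psi_2-\psi_3 .$$

*Proof* Translate so that $x=0$. Then $\|\mu_i\|^2\le v_i$ and $\|w_j\|\le a_j$. Put
$$t_i=w_i-\mu_i,\quad s_\pm=t_2\pm t_3,\quad W=w_2+w_3,\quad U=\mu_2+\mu_3,\quad z=W+\mu_1 .$$
Also put $P=a_2^2+a_3^2$ and $V=v_2+v_3$. Thus $W-U=s_+$, and
$$P-V=\|t_2\|^2+\|t_3\|^2=\tfrac12\big(\|s_+\|^2+\|s_-\|^2\big).$$
Expanding the squares gives
$$\begin{aligned}
q_{12}+q_{13}&\le5v_1-3P+\|W\|^2-\|z\|^2,\\
q_{20}+q_{30}&\le-5a_0^2+2V+\|U\|^2,\\
q_{23}+q_{32}&\le4V-3P-2\langle U,W\rangle .
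\end{aligned}$$
The first line uses $-2\langle\mu_1,W\rangle=\|\mu_1\|^2+\|W\|^2-\|z\|^2$. The second uses $-2\langle U,w_0\rangle\le\|U\|^2+a_0^2$. The third uses $\sum_{i,j\in\{2,3\}}\|w_j-\mu_i\|^2\le2P+2V-2\langle U,W\rangle$, where the two terms with $i=j$ sum to $P-V$.

Since $v_1\le a_0^2$, the sum of the three lines is at most
$$-6(P-V)+\|s_+\|^2-\|z\|^2=-2\|s_+\|^2-3\|s_-\|^2-\|z\|^2.\tag{5}$$

Next let $p_i=w_i+\mu_i$. We have
$$\begin{aligned}\|w_3-\mu_2\|^2-\|w_2-\mu_3\|^2&=\langle s_+,p_3-p_2\rangle\\&=\langle s_-,p_2+p_3\rangle-2\langle t_2,p_2\rangle+2\langle t_3,p_3\rangle .\end{aligned}$$
Substituting $p_2+p_3=2z-s_+-2\mu_1$ yields
$$q_{23}-q_{32}=\psi_2-\psi_3+\langle s_-,2z-s_+\rangle .$$
The last term is at most $\|z\|^2+\frac32\|s_-\|^2+\frac12\|s_+\|^2$. Adding the bound (5) proves the claim. □

### 6.2 The cell system

**Theorem 5** *Theorem 3 and Corollary 1 hold with $r=2$ for balls with ratio $c>2$.*

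*Proof* Each point is *free*, *open* or *closed*. Initially all points are free and hold no cell. A point $x$ that joins a cell changes state as follows.

- If it is free, it becomes open. The new cell is its cell 1, and $\rho(x)$ denotes the radius of that cell's parent.
- If it is open and holds one cell, the new cell becomes its cell 2.
- If it is open and holds two cells, call the new one cell 3. If $\psi_3\le\psi_2-\theta\rho(x)^2$, then cell 3 replaces cell 2. Otherwise $x$ becomes closed and keeps cells 2 and 3 permanently.

A point in the core of $(w,a)$ is *eligible* for this ball in two cases: it is free; or it is open, $a\ge\rho(x)$, and none of its cells is near the ball.

While some pool ball has at least $\epsilon m/k$ eligible training points, choose one of *smallest radius* and apply Lemma 4. All points of the new region that are eligible for the chosen ball join the cell.

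*Number of cells.* Write $\rho=\rho(x)$. If an open point is eligible for $(w,a)$, then
$$4a^2<\|w-\mu_1\|^2+v_1\le(a+\rho)^2+\rho^2 .$$
This forces $a<2\rho$. So every cell joined by $x$ has parent radius at most $2\rho$, and its potential lies in $[-20\rho^2,40\rho^2]$. A point therefore joins at most $L=3+60/\theta$ cells. The bounds on $K$ and $\sum_H|A_H|$ follow as in Theorem 3.

*Closed points.* Let a closed point $x$ lie in the core of $(w_0,a_0)$, with $a_0\ge\rho$. Its eligibility for the parents of cells 2 and 3 gives $q_{12},q_{13},q_{23}>\theta\rho^2$. If neither of these two cells were near $(w_0,a_0)$, we would also have $q_{20},q_{30}>0$. Lemma 5 would then give $\psi_2-\psi_3>\theta\rho^2$, and $x$ would not have been closed. So one of its cells is near the ball.

*Accuracy.* Given $F$, put a cell in $G$ if it is near a ball of $F$ whose radius is at least half that of the cell's parent. By Lemma 4, at most $\epsilon Lm$ training points have $F(x)=1$ and $h_G(x)=0$.

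Now fix $(w,a)\in F$. Consider the first time a radius larger than $a$ is chosen, or the end of the construction if this never happens. At that time, fewer than $\epsilon m/k$ training points of the core are free. All its other training points have $\rho(x)\le a$, and fewer than $\epsilon m/k$ of them are eligible for $(w,a)$ at the end.

Each remaining point, open or closed, holds a cell near $(w,a)$. That cell's parent has radius at most $2\rho(x)\le2a$, so the cell belongs to $G$. Summing over $F$, the accuracy is at most $(L+2)\epsilon$. The proof of Corollary 1 applies unchanged. □

### 6.3 Ratios below 2

Under $\mathrm H_3$, Theorem 4 excludes nearly linear sample size for $c<1.538$. For all $c<2$ we have an unconditional result in the low-degree model (Schramm and Wein 2022). Its proof is in Appendix B.

**Theorem 6** *Let $1<c<2$. For infinitely many $k$, there are $\Delta\ge\exp((\ln k)^{\Omega(1)})$ and a random distribution $D$ with $\mathbf E\,\mathrm{opt}_k(D)\le7/16$ such that the following holds. Draw $m\le k\Delta^{1/8}$ training examples and one test example. With probability $1-o(1)$ over the unlabeled points, the test label is conditionally uniform and independent of every set of at most $\Delta^{1/4}$ training labels.*

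On this event, every polynomial of degree at most $\Delta^{1/4}$ in the training labels is uncorrelated with the test label. Its coefficients may depend arbitrarily on the unlabeled points. Both the degree and the factor $\Delta^{1/8}$ exceed every power of $\ln k$.

## 7 Analysis and discussion

### 7.1 Margin-sparsity trade-off

In the bounds of Laviolette et al. (2010), a larger margin shortens the message. The results above show that it also governs the *exponent* with which sparsity enters the sample size of an efficient learner. The exponent is 1 above $1/(2\sqrt3)$. Under the hypotheses $\mathrm H_r$, it jumps at that value, and from there on it is at least $\frac12\lfloor1/(4\gamma^2)\rfloor$. For an exhaustive bound minimizer it stays equal to 1.

### 7.2 Learning by bound minimization

The returned classifier competes with the margin error of the best machine, but it need not be a conjunction. This freedom lets Theorem 2 encode the solution of the relaxation directly, without rounding it to a set of cells. The bound (1) remains valid whether or not the data admit a good machine.

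### 7.3 Time complexity analysis

There are at most $Lm$ cells. Each requires $O(J)$ scans of the pool and $O(J)$ projections on a polyhedron with $O(J)$ constraints. One semidefinite program follows. The degree of the pool size and the exponent of $1/\epsilon$ grow as the margin approaches its critical value. We make no claim about practical running times.

## 8 Conclusion and future work

For conjunctions of half-spaces, we have located the margin at which a polynomial-time learner can match bound minimization on noisy data. The algorithm is unconditional, and the sharpness of $1/(2\sqrt3)$ rests on the hardness of refuting random 3-XOR. For balls, the algorithm works at every ratio above 2. Between $1.538$ and 2, our lower bound covers only low-degree predictors, and the case $c=2$ is open. It also remains to determine the exponent of $k$ at every margin.

## Appendix A: Proof of Lemma 1

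We use a standard greedy projection (compare Balcan et al. 2006). Given vectors $z_1,\dots,z_m$, a vector $w$ and $\eta>0$, there is a subspace $E$ spanned by at most $\eta^{-2}$ of the $z_i$ such that the projection $w_E$ satisfies
$$|\langle z_i,w-w_E\rangle|\le\eta\|w\|\|z_i\|\quad\text{for all }i.\tag{6}$$
Indeed, adding a violating $z_i$ to $E$ decreases $\|w-w_E\|^2$ by more than $\eta^2\|w\|^2$. Coordinates in $E$ refer to the Gram–Schmidt basis of the chosen vectors.

Features whose core contains no training point can be dropped. We replace each other feature by one with a description of constant size, so that training points in its core stay in the core and far training points stay far. The pool lists all such descriptions.

*Half-spaces.* We may assume $|b|\le1$. Apply (6) with $z_i=x_i$. Round the coordinates of $w_E$ toward zero to multiples of $\eta^2$. The result $w'$ has norm at most 1, and $|\langle w-w',x_i\rangle|\le2\eta$. Let $b'$ be the multiple of $\eta$ in $(b-3\eta,b-2\eta]$. Then $(w',b')$ is a valid replacement if $5\eta\le2(\gamma-\gamma')$.

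*Balls.* Let $x_0$ be a training point in the core of $(w,a)$. Let $\varrho$ be its largest distance to a training point in that core. If $c\varrho\le(c-1)a$, use the ball $(x_0,\varrho)$.

Otherwise $a=O(\varrho)$. Translate so that $x_0=0$, apply (6) with $z_i=x_i$, and put $\xi=w-w_E$. Then
$$\|x_i-w_E\|^2=\|x_i-w\|^2-\|\xi\|^2+2\langle x_i,\xi\rangle .$$
Define $a_1^2=(1+4\eta)a^2-\|\xi\|^2$ and $c_1^2=c^2(1-4\eta)/(1+4\eta)$, with $\eta$ small enough that $c_1\ge1$.

Training points in the core have $\|x_i\|\le2a$, so they are within $a_1$ of $w_E$. In particular, $\varrho\le2a_1$. Far training points have $\|x_i\|\le2\|x_i-w\|$, so
$$\|x_i-w_E\|^2\ge(1-4\eta)\|x_i-w\|^2-\|\xi\|^2>c_1^2a_1^2 .$$

Round the coordinates of $w_E$ to multiples of $\eta^2\varrho$. This takes $O(1)$ bits and moves the center by at most $2\eta a_1$. As radius, take the largest distance from the new center to a training point of the old core. The replacement is valid with ratio $(c_1-2\eta)/(1+2\eta)$, which exceeds $c'$ for small $\eta$. □

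## Appendix B: Proof of Theorem 6

The geometry is a ternary version of the short code of Barak et al. (2012).

*The points.* Choose $p\ge3$ such that $\eta=(2/3)^p$ satisfies $4-3\eta>c^2$. For large $t$, let $V$ be the span over $\mathbb F_3$ of the tensors $z^{\otimes p}$ with $z\in\mathbb F_3^t$. Put $k=|V|\le3^{t^p}$.

A *line* is a set $\{v,v+g,v+2g\}\subseteq V$ with $g=z^{\otimes p}\ne0$. Each vertex lies on $\Delta=(3^t-1)/2$ lines, and two vertices lie on at most one line.

A *test* is a linear map $\Lambda=\ell_1\otimes\dots\otimes\ell_p$, where the $\ell_i$ are linear forms on $\mathbb F_3^t$. Let $\varphi(v)$ have one block in $\mathbb R^3$ for each test, equal to the basis vector indexed by $\Lambda(v)$. Scale it so that squared distances are averages over tests. For a line $e=\{v,v+g,v+2g\}$, let $x_e$ be the mean of $\varphi$ on $e$. Since $\Pr(\Lambda(g)\ne0)=\eta$, we have
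$$\|x_e-\varphi(v+f)\|^2=\tfrac23\eta+2\Pr\big(\Lambda(g)=0,\ \Lambda(f)\ne0\big).\tag{7}$$

We claim that the last probability is at least $\eta(1-\eta)$ when $f$ is not a multiple of $g$. Take a basis that begins with $z$, and write $\ell_i=(\alpha_i,\beta_i)$ with $\alpha_i=\ell_i(z)$. Expand
$$\Lambda(f)=\sum_{Q\subseteq\{1,\dots,p\}}f_Q\big((\beta_i)_{i\in Q}\big)\prod_{i\notin Q}\alpha_i,$$
where each $f_Q$ is multilinear. Let $j\ge1$ be the largest size of a set with $f_Q\ne0$. Since $f$ is symmetric, $f_Q\ne0$ for every $Q$ of size $j$.

Fix $\alpha$ with between 1 and $j$ zeros, and a set $Q$ of size $j$ that contains them. Fix also the $\beta_i$ outside $Q$. What remains is a nonzero polynomial that is affine in each of $j$ blocks. By induction on the blocks, it is nonzero with probability at least $(2/3)^j$. The probability in (7) is thus at least
$$\eta\,(2/3)^j\sum_{i=1}^j\binom pi2^{-i}.$$
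The factor after $\eta$ equals $1-\eta$ for $j=p$, and $p/3\ge1$ for $j=1$. For $2\le j<p$, replacing $p$ by $j+1$ bounds it below by $\frac32-(\frac23)^j-\frac12 3^{-j}\ge1$. This proves the claim.

Consequently, the ball with center $\varphi(v)$ and $a^2=2\eta/3$ has $x_e$ in its core when $v\in e$. When $v\notin e$, the point $x_e$ is far from it.

*The distribution.* Choose $\tau\in\{-1,1\}^V$ uniformly. An example is $x_e$ for a uniform line $e$. Its label is $I(\prod_{v\in e}\tau_v=1)$, flipped independently with probability $1/4$. Consider the machine with a ball at each $\varphi(v)$ for which $\tau_v=-1$. Its expected margin error is $\frac34\cdot\frac38+\frac14\cdot\frac58=\frac7{16}$.

*Independence.* Write the labels as signs. The product of the test label and a set of training labels has conditional mean zero, unless their lines cover every vertex an even number of times. So it suffices to exclude such covers with $s\le\Delta^{1/4}$ training lines.

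Fix the test line and consider a minimal such set, whose lines are then distinct. List it as follows. Starting from the test line, repeatedly take the least vertex covered an odd number of times, and add an unused line of the set through it.

Every vertex reached is covered at least twice, so at most $3s/2$ vertices lie outside the test line. Hence at most $3s/4$ steps introduce two new vertices, and each of these has at most $\Delta$ choices. In any other step, the line passes through a second vertex already seen, which leaves at most $3s\le\Delta$ choices. There are therefore at most $2^s\Delta^{3s/4}(3s)^{s/4}$ possible sets.

There are $k\Delta/3$ lines in all, so a given set occurs in the sample with probability at most $(3\Delta^{-7/8})^s$. The probability that any such cover occurs is at most $\sum_{s\ge1}(8\Delta^{-1/16})^s=o(1)$. □

## References

Allen, S. R., O'Donnell, R., & Witmer, D. (2015). How to refute a random CSP. In *FOCS*.

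Andoni, A., & Razenshteyn, I. (2015). Optimal data-dependent hashing for approximate near neighbors. In *STOC*.

Arriaga, R. I., & Vempala, S. (2006). An algorithmic theory of learning: robust concepts and random projection. *Machine Learning*, *63*.

Attias, I., & Kontorovich, A. (2024). Fat-shattering dimension of $k$-fold aggregations. *Journal of Machine Learning Research*, *25*.

Balcan, M.-F., Blum, A., & Vempala, S. (2006). Kernels as features: on kernels, margins, and low-dimensional mappings. *Machine Learning*, *65*.

Barak, B., Gopalan, P., Håstad, J., Meka, R., Raghavendra, P., & Steurer, D. (2012). Making the long code shorter. In *FOCS*.

Ben-David, S., & Simon, H. U. (2000). Efficient learning of linear perceptrons. In *NIPS*.

Daniely, A. (2016). Complexity theoretic limitations on learning halfspaces. In *STOC*.

Daniely, A., Linial, N., & Shalev-Shwartz, S. (2013). More data speeds up training time in learning halfspaces over sparse vectors. In *NIPS*.

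Feige, U. (2002). Relations between average case complexity and approximation complexity. In *STOC*.

Frieze, A., & Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica*, *19*.

Goemans, M. X., & Williamson, D. P. (1995). Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM*, *42*.

Gottlieb, L.-A., Kaufman, E., Kontorovich, A., & Nivasch, G. (2022). Learning convex polyhedra with margin. *IEEE Transactions on Information Theory*, *68*.

Hazan, E., Kale, S., & Shalev-Shwartz, S. (2012). Near-optimal algorithms for online matrix prediction. In *COLT*.

Kothari, P. K., Mori, R., O'Donnell, R., & Witmer, D. (2017). Sum of squares lower bounds for refuting any CSP. In *STOC*.

Laviolette, F., Marchand, M., Shah, M., & Shanian, S. (2010). Learning the set covering machine by bound minimization and margin-sparsity trade-off. *Machine Learning*, *78*, 175–201.

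Littlestone, N., & Warmuth, M. (1986). Relating data compression and learnability. Technical report, University of California Santa Cruz.

Marchand, M., Shah, M., Shawe-Taylor, J., & Sokolova, M. (2003). The set covering machine with data-dependent half-spaces. In *ICML*.

Marchand, M., & Shawe-Taylor, J. (2002). The set covering machine. *Journal of Machine Learning Research*, *3*, 723–746.

Patel, S., & Vempala, S. (2026). Tight bounds for learning polyhedra with a margin. arXiv:2604.14614.

Schramm, T., & Wein, A. S. (2022). Computational barriers to estimation from low-degree polynomials. *Annals of Statistics*, *50*.

Srebro, N., & Shraibman, A. (2005). Rank, trace-norm and max-norm. In *COLT*.
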